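\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newcommand{\V}[1]{{\bm{\mathbf{#1}}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}

\title{A Short Proof of Group Detection Consistency in Large Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed community detection divides a large network into groups by maximizing modularity and then searches for communities within each group. Zhang, Song, Lu and Zhu (2023) showed that, under the stochastic block model, the division is weakly consistent when the expected degree diverges and strongly consistent when it grows faster than $\log n$. In this paper, we give a short and self-contained proof of their theorem. We use the exact linearity of the Erd\H{o}s--R\'enyi modularity in the adjacency matrix to bound the expected number of misclassified nodes. Both kinds of consistency then follow at once from Markov's inequality. Completing a square extends the argument to the degree-corrected model. The same bound gives an exponential error rate and shows that exact recovery does not require knowledge of the number of groups.
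\end{abstract}

\section{Introduction}\label{sec:1}

The communities of a large network often fall into groups, with many links inside each group and few between groups. \citet{zslz} used this structure to distribute community detection: the network is first divided by modularity optimization \citep{ng}, and a stochastic block model (SBM) \citep{holland} or a degree-corrected SBM (DCSBM) \citep{kn} is then fitted to each part. Their main theorem states that, under the SBM, the division recovers all but a vanishing fraction of the group labels if the expected degree $\lambda_n$ diverges, and all of them if $\lambda_n/\log n\to\infty$.

Their proof follows the framework of \citet{bc} and \citet{zlz} and has three stages. The modularity is first approximated uniformly by a population function of the confusion matrix. Next, the maximizer of that function is identified, which gives weak consistency. Lastly, a local analysis, based on directional derivatives and further concentration inequalities, gives strong consistency. For this stage \citet{zslz} refer to the proof in \citet{zlz}, to which \citet{correction} published a correction. Recent work also proceeds through confusion matrices. For example, \citet{ogp} used them for nearly optimal partitions in the balanced SBM, and \citet{arts} used them for the degree-corrected profile likelihood.

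Likelihood methods with known parameters admit a more direct analysis, which combines a Chernoff bound for each competing assignment with a union bound \citep[e.g.][]{abh}. The closest such work to ours is \citet{zz}, who obtained sharp exponential rates by counting the node pairs on which two assignments disagree. However, their criterion subtracts a deterministic penalty computed from the model parameters, and it is maximized under constraints on the community sizes. Modularity subtracts a random penalty computed from the observed edges, and it is maximized without size constraints.

In this paper, we show that a direct argument proves the whole theorem, and that the random penalty of the Erd\H{o}s--R\'enyi modularity needs no separate treatment. We move the centering from the adjacency matrix to the assignment, so that a difference of modularities becomes a weighted sum of independent edges. We then compare disagreeing pairs with misclassified nodes by choosing one representative in each group. Finally, we sum over all assignments with a product formula, which makes no distinction between those near the truth and those far from it. The proof uses no result beyond the inequalities of Markov, Chebyshev and Jensen.

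Section \ref{sec:2} sets out the model, and Section \ref{sec:3} defines the estimator. Section \ref{sec:4} states the results and compares the proof with earlier ones; it also corrects a misprint in the original condition for the DCSBM. Section \ref{sec:5} concludes. The Appendix contains the complete proofs.

\section{SBM with Grouped Communities}\label{sec:2}

Let $\V A=(A_{ij})$ be the symmetric adjacency matrix of a network on the nodes $1,\dots,n$. The community labels $c_i\in\{1,\dots,K\}$ are drawn independently with fixed positive probabilities $\V\pi=(\pi_1,\dots,\pi_K)^T$. A fixed partition divides the $K$ communities into $G$ groups, and $g_i\in\{1,\dots,G\}$ denotes the group that contains $c_i$. Given $\V c$, the entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with means $B_{n,c_ic_j}$, where $\V B_n$ is a symmetric $K\times K$ matrix. Our proofs apply unchanged if self-loops are excluded by setting $A_{ii}=0$.

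We work under the two conditions of \citet{zslz}. The first separates the groups, and the second describes how the model scales with $n$.

\begin{condition}\label{cond:1}
Let $\rho_n=\V\pi^T\V B_n\V\pi$. Then $B_{n,ab}>\rho_n$ if communities $a$ and $b$ lie in one group, and $B_{n,ab}<\rho_n$ otherwise.
\end{condition}

\begin{condition}\label{cond:2}
We have $\V B_n=\rho_n\V B$ for a fixed matrix $\V B$, and $\rho_n\to0$.
\end{condition}

Thus $\V\pi^T\V B\V\pi=1$, and $B_{ab}-1$ is positive within groups and negative between groups. We write $\lambda_n=n\rho_n$ for the expected degree.

\section{Group Division by Modularity Optimization}\label{sec:3}

An assignment is a vector $\V e\in\{1,\dots,J\}^n$. The setting of \citet{zslz} is $J=G$. We allow any $J\ge G$, possibly depending on $n$, since the proof is the same. With $d_i=\sum_jA_{ij}$ and $L=\sum_id_i$, the Erd\H{o}s--R\'enyi modularity is
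\[
Q_{ER}(\V e)=\sum_{i,j}(A_{ij}-L/n^2)\,I(e_i=e_j),
\]
and $\hat{\V g}$ denotes any assignment that maximizes it. The number of nodes misclassified by $\V e$ is
\[
m(\V e)=\min_\sigma\sum_iI\{\sigma(e_i)\ne g_i\},
\]
where $\sigma$ ranges over the permutations of $\{1,\dots,J\}$. The estimator is \emph{strongly consistent} if $P\{m(\hat{\V g})=0\}\to1$. It is \emph{weakly consistent} if $P\{m(\hat{\V g})<\varepsilon n\}\to1$ for every $\varepsilon>0$.

\section{Theoretical Properties}\label{sec:4}

We treat the SBM first, then the DCSBM, and lastly the community labels returned by the two-step method.

\subsection{Group Detection Consistency for the SBM}

The last sentence of the following theorem is the main theorem of \citet[Section 4.1]{zslz}.

\begin{theorem}\label{theo:1}
Under the SBM with Conditions \ref{cond:1} and \ref{cond:2}, there is a constant $\kappa>0$, depending only on the fixed model parameters, such that
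\begin{equation}\label{eq:main}
P\{m(\hat{\V g})\ge k\}\le\frac{3Jn\exp(-\kappa\lambda_n)}{k}+o(1),
\end{equation}
uniformly in $k>0$ and $J\ge G$. In particular, for $J=G$, taking $k=1$ gives strong consistency if $\lambda_n/\log n\to\infty$, and taking $k=\varepsilon n$ gives weak consistency if $\lambda_n\to\infty$.
\end{theorem}

With $J=n$ and $k=1$, the bound also shows that the maximizer over \emph{all} partitions is strongly consistent once $\lambda_n\ge(3/\kappa)\log n$. In this regime $G$ need not be known.

Compared with the proofs of \citet{bc}, \citet{zlz} and \citet{zslz}, ours has no uniform approximation, no optimization over confusion matrices and no local analysis. It also shortens the scheme of \citet{zz}, from which it takes the Chernoff bound for a fixed competitor. Their count of disagreeing pairs (their Lemma 5.3) assumes nearly equal sizes and distinguishes small from large $m(\V e)$, and their union bound is taken separately at each value of $m(\V e)$. Here Lemma \ref{lemma:pairs} is one inequality for all assignments, and the sum over assignments is the single line \eqref{eq:product}.

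Several other ingredients have earlier sources. The sign argument for the expected modularity appears at the population level in \citet{zlz} and \citet{zslz}, and for node pairs in \citet{gv} and \citet{clx}. \citet{meila} compared pair-counting and misclassification distances between partitions. Our choice of representatives is modeled on the pivots used in correlation clustering \citep{acn}. The use of Jensen's inequality in \eqref{eq:product} is the standard device for bounding an expected maximum \citep{blm}.

\subsection{Extension to the Degree-corrected SBM}

In the DCSBM, the pairs $(c_i,\theta_i)$ are drawn independently from a fixed distribution, where $\theta_i$ takes finitely many positive values and $E\theta_i=1$. Given these pairs, the entries $A_{ij}$, $i\le j$, are independent Poisson or Bernoulli variables with means $\theta_i\theta_jB_{n,c_ic_j}$.\footnote{The proof uses these means only up to a uniform factor $1+o(1)$. Hence it does not matter whether a sparse Poisson edge is specified through its mean or, as in \citet{zslz}, through $P(A_{ij}=1)$.} The estimator $\hat{\V g}$ now maximizes
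\[
Q_{DC}(\V e)=\sum_{i,j}(A_{ij}-d_id_j/L)\,I(e_i=e_j),
\]
and is arbitrary if $L=0$. Define $\tilde\pi_a=E\{\theta_iI(c_i=a)\}$, $\V\beta=\V B\tilde{\V\pi}$ and $\tilde B_0=\tilde{\V\pi}^T\V B\tilde{\V\pi}>0$.

\begin{condition}\label{cond:3}
The matrix $\V\Delta=\V B-\V\beta\V\beta^T/\tilde B_0$ has $\Delta_{ab}>0$ if communities $a$ and $b$ lie in one group, and $\Delta_{ab}<0$ otherwise.
\end{condition}

\citet[Section 4.2]{zslz} state this condition for $\Gamma_{ab}=\tilde\pi_a\tilde\pi_b\Delta_{ab}/\tilde B_0$, which has the same sign as $\Delta_{ab}$. Their definition of $\tilde{\V\pi}$ is discussed in the remark below.

\begin{theorem}\label{theo:2}
Under the DCSBM with Conditions \ref{cond:2} and \ref{cond:3}, if $\lambda_n\to\infty$, then all conclusions of Theorem \ref{theo:1} hold for the maximizer of $Q_{DC}$.
\end{theorem}

Although $Q_{DC}$ is not linear in $\V A$, it equals a linear function minus a sum of squares. This is the usual formula for changing the center of a covariance, applied to the covariance interpretation of modularity \citep{newman}. The squares can only lower the score of a competitor, so we need to bound them only at the true assignment, where a second moment suffices. No concentration of individual degrees is required. We have not found this step in earlier consistency proofs.

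\medskip
\noindent\textbf{Remark:} Our $\tilde{\V\pi}$ is that of \citet{zlz}, and it is the one used in the proof of \citet{zslz}. The printed condition in the latter paper omits the weight $\theta_i$, so that $\tilde{\V\pi}$ becomes $\V\pi$. The two versions agree when $\theta_i$ and $c_i$ are independent, but the unweighted version does not imply consistency in general. To see this, let $K=3$, let $\V\pi$ be uniform, and let $\theta_i$ equal $3/4$, $3/4$ and $3/2$ in the three communities, so that $\tilde{\V\pi}=(1/4,1/4,1/2)^T$. Take
\[
\V B=\frac34\begin{pmatrix}3&1&0\\1&3&0\\0&0&4\end{pmatrix},
\qquad\text{for which}\qquad
\V\Delta=\frac14\begin{pmatrix}7&1&-4\\1&7&-4\\-4&-4&4\end{pmatrix}.
\]
The unweighted version of $\V\Delta$ is $\V B-\V 1\V 1^T$, whose signs make each community its own group. Condition \ref{cond:3}, however, holds for the groups $\{1,2\}$ and $\{3\}$. By Theorem \ref{theo:2} with $G=2$ and $J=3$, the maximizer over three labels merges communities 1 and 2, up to $o_P(n)$ nodes.

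\subsection{Community Detection Consistency}

The two-step method runs a community detection algorithm on each estimated group and joins the outputs into $\hat{\V c}$, using disjoint label sets for different groups. Consistency of $\hat{\V c}$ is defined up to relabeling, as for $\hat{\V g}$. For completeness, we include the following result of \citet[Section 4.3]{zslz}, with essentially their proof.

\begin{theorem}\label{theo:3}
Suppose that $\hat{\V g}$ is strongly consistent, and that the community detection algorithm is strongly (weakly) consistent on the sub-network of each true group. Then $\hat{\V c}$ is strongly (weakly) consistent.
\end{theorem}

\section{Conclusion and Future Work}\label{sec:5}

We have derived the weak and strong consistency of modularity-based group division from one moment bound, for both the SBM and the DCSBM. Like the original theorems, these results concern the exact maximizer. The proofs use only that $\hat{\V g}$ scores at least as well as $\V g$, so they cover any algorithm that achieves this with probability tending to one. We have not shown that the fast greedy algorithm does so, and we have not optimized the constant $\kappa$. Both questions deserve further study.

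\begin{thebibliography}{99}

\bibitem[Abbe et~al.(2016)]{abh}
E.~Abbe, A.~S. Bandeira, and G.~Hall.
Exact recovery in the stochastic block model.
\emph{IEEE Transactions on Information Theory}, 62(1):471--487, 2016.

\bibitem[Ailon et~al.(2008)]{acn}
N.~Ailon, M.~Charikar, and A.~Newman.
Aggregating inconsistent information: Ranking and clustering.
\emph{Journal of the ACM}, 55(5), 2008.

\bibitem[Arts(2026)]{arts}
L.~Arts.
A threshold constant for exact community recovery in the degree-corrected Poisson stochastic block model.
arXiv:2609.15793, 2026.

\bibitem[Bhamidi et~al.(2026)]{ogp}
S.~Bhamidi, D.~Gamarnik, R.~van der Hofstad, N.~Litvak, P.~Pra{\l}at, F.~Skerman, and Y.~Tousinejad.
The stochastic block model has the overlap graph property for modularity.
arXiv:2605.10911, 2026.

\bibitem[Bickel and Chen(2009)]{bc}
P.~J. Bickel and A.~Chen.
A nonparametric view of network models and Newman--Girvan and other modularities.
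\emph{Proceedings of the National Academy of Sciences}, 106(50):21068--21073, 2009.

\bibitem[Bickel et~al.(2015)]{correction}
P.~J. Bickel, A.~Chen, Y.~Zhao, E.~Levina, and J.~Zhu.
Correction to the proof of consistency of community detection.
\emph{The Annals of Statistics}, 43(1):462--466, 2015.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem[Chen et~al.(2018)]{clx}
Y.~Chen, X.~Li, and J.~Xu.
Convexified modularity maximization for degree-corrected stochastic block models.
\emph{The Annals of Statistics}, 46(4):1573--1602, 2018.

\bibitem[Gu\'edon and Vershynin(2016)]{gv}
O.~Gu\'edon and R.~Vershynin.
Community detection in sparse networks via Grothendieck's inequality.
\emph{Probability Theory and Related Fields}, 165:1025--1049, 2016.

\bibitem[Holland et~al.(1983)]{holland}
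P.~W. Holland, K.~B. Laskey, and S.~Leinhardt.
Stochastic blockmodels: First steps.
\emph{Social Networks}, 5(2):109--137, 1983.

\bibitem[Karrer and Newman(2011)]{kn}
B.~Karrer and M.~E.~J. Newman.
Stochastic blockmodels and community structure in networks.
\emph{Physical Review E}, 83(1):016107, 2011.

\bibitem[Meil\u{a}(2012)]{meila}
M.~Meil\u{a}.
Local equivalences of distances between clusterings---a geometric perspective.
\emph{Machine Learning}, 86(3):369--389, 2012.

\bibitem[Newman(2006)]{newman}
M.~E.~J. Newman.
Finding community structure in networks using the eigenvectors of matrices.
\emph{Physical Review E}, 74(3):036104, 2006.

\bibitem[Newman and Girvan(2004)]{ng}
M.~E.~J. Newman and M.~Girvan.
Finding and evaluating community structure in networks.
\emph{Physical Review E}, 69(2):026113, 2004.

\bibitem[Zhang and Zhou(2016)]{zz}
A.~Y. Zhang and H.~H. Zhou.
Minimax rates of community detection in stochastic block models.
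\emph{The Annals of Statistics}, 44(5):2252--2280, 2016.

\bibitem[Zhang et~al.(2023)]{zslz}
S.~Zhang, R.~Song, W.~Lu, and J.~Zhu.
Distributed community detection in large networks.
\emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2203.06509.

\bibitem[Zhao et~al.(2012)]{zlz}
Y.~Zhao, E.~Levina, and J.~Zhu.
Consistency of community detection in networks under degree-corrected stochastic block models.
\emph{The Annals of Statistics}, 40(4):2266--2292, 2012.

\end{thebibliography}

\appendix
\section*{Appendix}

Put $\theta_i\equiv1$ in the SBM. By Chebyshev's inequality, with probability $1-o(1)$ each possible value of $(c_i,\theta_i)$ has empirical frequency within $n^{-1/3}$ of its probability. In proving Theorems \ref{theo:1} and \ref{theo:2}, we condition on such labels, which adds $o(1)$ to \eqref{eq:main}, and we take $n$ large. All estimates are uniform over these labels. Every group then has at least $\alpha n$ nodes, where $\alpha=\min_a\pi_a/2$, and $p_{ij}=EA_{ij}\le C_0\rho_n$ for a constant $C_0$.

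For matrices, write $\langle\V U,\V W\rangle=\sum_{i,j}U_{ij}W_{ij}$ and $\|\V W\|_F^2=\langle\V W,\V W\rangle$. For an assignment $\V e$, define $\V X=\V X(\V e)$ and $D(\V e)$ by
\[
X_{ij}=I(g_i=g_j)-I(e_i=e_j),\qquad D(\V e)=\|\V X\|_F^2.
\]
Thus $D(\V e)$ counts the ordered pairs on which $\V e$ and $\V g$ disagree. The diagonal of $\V X$ is zero. A nonzero entry equals $1$ within a true group and $-1$ between true groups.

Lemma \ref{lemma:pairs} compares disagreeing pairs with misclassified nodes. Lemma \ref{lemma:moment} contains the probabilistic part of the argument.

\begin{lemma}\label{lemma:pairs}
Every assignment satisfies $D(\V e)\ge\alpha n\,m(\V e)$.
\end{lemma}

\noindent\textbf{Proof:}
Let $U_i=\{j:X_{ij}\ne0\}$. In each true group $t$, choose a node $v_t$ with the smallest $|U_i|$, and put $U=\bigcup_tU_{v_t}$. Then
\[
D(\V e)=\sum_i|U_i|\ge\alpha n\sum_t|U_{v_t}|\ge\alpha n|U|.
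\]
For $j\notin U$ and every $t$, we have $g_j=t$ if and only if $e_j=e_{v_t}$. Hence $\V e$ and $\V g$ induce the same partition of the nodes outside $U$, and they agree there after a permutation of the labels. Therefore $m(\V e)\le|U|$.
\hfill$\blacksquare$

\begin{lemma}\label{lemma:moment}
For each $\V e$, let $S(\V e)=\langle\V W,\V A\rangle$, where $\V W$ is a nonrandom symmetric matrix determined by $\V X(\V e)$. Suppose there are constants $C,\gamma>0$ such that, for all $\V e$,
\begin{equation}\label{eq:hyp}
\max_{i,j}|W_{ij}|\le4,\qquad\|\V W\|_F^2\le CD(\V e),\qquad ES(\V e)\ge\gamma\rho_nD(\V e).
\end{equation}
Then there is $\kappa>0$, depending only on $\alpha,C_0,C,\gamma$, such that
\[
m^*=\max\{m(\V e):S(\V e)\le\kappa\lambda_n\}
\qquad\text{satisfies}\qquad
Em^*\le3Jn\exp(-\kappa\lambda_n).
\]
\end{lemma}

\noindent\textbf{Proof:}
Set $s=\min\{1/8,\gamma/(4C_0C)\}$, $\kappa=s\gamma\alpha/4$ and $q=\exp(-\kappa\lambda_n)$. Note that $m^*$ is well defined, because $D(\V g)=0$ forces $S(\V g)=0$.

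Write $S(\V e)=\sum_{i\le j}a_{ij}A_{ij}$, where $|a_{ij}|\le8$ and $\sum_{i\le j}a_{ij}^2\le2CD(\V e)$. For Bernoulli and Poisson edges alike, and for $|x|\le1$,
\[
\log E\exp(xA_{ij})\le p_{ij}\{\exp(x)-1\}\le p_{ij}(x+x^2).
\]
Taking $x=-sa_{ij}$ and using independence and Lemma \ref{lemma:pairs}, we obtain
\[
E\exp\{-sS(\V e)\}\le\exp\{(-s\gamma+2C_0Cs^2)\rho_nD(\V e)\}\le\exp\{-s\gamma\rho_nD(\V e)/2\}\le q^{2m(\V e)}.
\]
By Markov's inequality, $P\{S(\V e)\le\kappa\lambda_n\}\le\min\{1,q^{2m(\V e)-s}\}\le q^{m(\V e)}$.

Call $\V e$ aligned if $m(\V e)=\sum_iI(e_i\ne g_i)$. Permuting labels changes neither $m$ nor $S$, so $m^*$ is attained at an aligned assignment. By Jensen's inequality,
\begin{equation}\label{eq:product}
2^{Em^*}\le E2^{m^*}\le\sum_{\V e\text{ aligned}}(2q)^{m(\V e)}\le\sum_{\V e}\prod_{i=1}^n(2q)^{I(e_i\ne g_i)}=\{1+2(J-1)q\}^n.
\end{equation}
Taking logarithms gives $Em^*\le2Jnq/\log2\le3Jnq$.
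\hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem \ref{theo:1}:}
Let $\bar X=n^{-2}\sum_{i,j}X_{ij}$. Since $L=\sum_{i,j}A_{ij}$,
\[
S(\V e):=Q_{ER}(\V g)-Q_{ER}(\V e)=\sum_{i,j}(A_{ij}-L/n^2)X_{ij}=\sum_{i,j}(X_{ij}-\bar X)A_{ij}.
\]
The weights $W_{ij}=X_{ij}-\bar X$ satisfy $|W_{ij}|\le2$ and $\|\V W\|_F^2=D(\V e)-n^2\bar X^2\le D(\V e)$. Also, $EL/n^2=\rho_n\{\V\pi^T\V B\V\pi+o(1)\}=\rho_n\{1+o(1)\}$. By Condition \ref{cond:1}, every nonzero $X_{ij}$ has the sign of $B_{c_ic_j}-1$. Hence, with $\gamma=\min_{a,b}|B_{ab}-1|/2$,
\[
ES(\V e)=\rho_n\sum_{i,j}\{B_{c_ic_j}-1+o(1)\}X_{ij}\ge\gamma\rho_nD(\V e).
\]
Thus Lemma \ref{lemma:moment} applies. Since $S(\hat{\V g})\le0$, we have $m(\hat{\V g})\le m^*$, and Markov's inequality gives \eqref{eq:main}.
\hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem \ref{theo:2}:}
Let $\V d=(d_1,\dots,d_n)^T$, $\mu=EL$ and $\V w=E\V d/\mu$, so that $\V w$ is a nonrandom probability vector. Put $\V H=\V I-\V 1\V w^T$ and $\V r=\V d-L\V w$. Then
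\begin{equation}\label{eq:center}
\V H^T\V A\V H=\V A-\V w\V d^T-\V d\V w^T+L\V w\V w^T.
\end{equation}
When $L>0$, the right side equals $\V A-\V d\V d^T/L+\V r\V r^T/L$. With $\V W=\V H\V X\V H^T$ and $S(\V e)=\langle\V W,\V A\rangle=\langle\V X,\V H^T\V A\V H\rangle$, it follows that
\[
Q_{DC}(\V g)-Q_{DC}(\V e)=S(\V e)-R(\V g)+R(\V e),
\qquad
R(\V e)=\frac1L\sum_t\Big(\sum_{i:e_i=t}r_i\Big)^2\ge0.
\]
In particular, $S(\hat{\V g})\le R(\V g)$.

We next check \eqref{eq:hyp}. The label frequencies give, uniformly in $i$,
\[
Ed_i=\lambda_n\theta_i\{\beta_{c_i}+o(1)\},\qquad\mu=n\lambda_n\{\tilde B_0+o(1)\}.
\]
Each row of $\V H$ has absolute sum at most 2, so $|W_{ij}|\le4$. The operator norm of $\V H$ is at most $1+\sqrt n\|\V w\|_2\le1+n\max_iw_i=O(1)$, so $\|\V W\|_F^2\le CD(\V e)$ for a constant $C$. By \eqref{eq:center}, $E(\V H^T\V A\V H)=E\V A-\mu\V w\V w^T$. By Condition \ref{cond:3}, every nonzero $X_{ij}$ has the sign of $\Delta_{c_ic_j}$. Hence
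\[
ES(\V e)=\rho_n\sum_{i,j}\theta_i\theta_j\{\Delta_{c_ic_j}+o(1)\}X_{ij}\ge\gamma\rho_nD(\V e),
\]
where $\gamma=\theta_{\min}^2\min_{a,b}|\Delta_{ab}|/2$ and $\theta_{\min}$ is the smallest possible value of $\theta_i$. Let $\kappa$ and $m^*$ be given by Lemma \ref{lemma:moment}.

It remains to bound $R(\V g)$. Put $u_t=\sum_{i:g_i=t}w_i\in[0,1]$ and
\[
Y_t=\sum_{i:g_i=t}r_i=\sum_{i,j}\{I(g_i=t)-u_t\}A_{ij},\qquad t=1,\dots,G.
\]
Both $Y_t$ and $L$ are linear combinations of the independent $A_{ij}$, $i\le j$, with coefficients in $[-2,2]$. Since $\mathrm{Var}(A_{ij})\le p_{ij}$, each has variance at most $4\mu$. Moreover, $EY_t=0$ because $E\V r=\V 0$. Therefore
\[
P(L<\mu/2)+P\Big(\sum_tY_t^2>\kappa\lambda_n\mu/2\Big)\le\frac{16}{\mu}+\frac{8G}{\kappa\lambda_n}\to0.
\]
Outside these two events, $L>0$ and $S(\hat{\V g})\le R(\V g)\le\kappa\lambda_n$, so $m(\hat{\V g})\le m^*$. Markov's inequality gives \eqref{eq:main}.
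\hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem \ref{theo:3}:}
Let $n_t$ be the size of the true group $t$, and let $M_t$ be the number of errors, up to relabeling, that the algorithm makes when run on this group. With probability tending to one, the estimated groups are the true ones, and then $\hat{\V c}$ makes at most $\sum_{t=1}^GM_t$ errors. Recall that $G$ is fixed. In the strong case, all $M_t$ vanish with probability tending to one. In the weak case, for each $\varepsilon>0$, we have $M_t<\varepsilon n_t$ for all $t$ with probability tending to one, and then $\sum_tM_t<\varepsilon n$.
\hfill$\blacksquare$

\end{document}
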